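\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Proving the Decay of Anomalies in Critical Infrastructure\\
using a Single Truncation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locating a leakage from pressure measurements relies on its effect fading with
distance. Vaquet et al.\ proved that the effect fades exponentially if the
network dynamics are local and contract strongly enough compared to the maximal
node degree. We give a simpler proof. The continuity assumption is applied once,
to a truncated steady state, and the resulting inequality telescopes. The
argument needs no comparison of distance layers and no simulation of the
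dynamics. It also yields more than the original statement: a bound that holds
for every contraction constant below one, does not involve the degree, covers
simultaneous anomalies, and is attained on every graph.
\end{abstract}

\paragraph{Keywords}
Water Distribution Networks, Anomaly Localization, Steady States, Contractions,
Exponential Decay.

\section{Introduction}

Water distribution networks are usually observed through a small number of
pressure sensors. A natural way to localize a leakage is to search near the
sensor whose readings changed most. This presupposes that a leakage has little
effect on distant parts of the network. Vaquet, Hinder, Vaquet, Lammers,
Quakernack, and Hammer~\cite[Theorem~1]{vaquet} provide such a guarantee: in
their model, the effect of an anomaly on the steady state decays exponentially
in the graph distance. Their proof considers the largest effect at each distance
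from the anomaly and controls these maxima by two inductions.

Related estimates are known in several fields, for example for inverses of band
matrices~\cite{demko}, network optimization~\cite{rebeschini,shin}, and linear
implicit graph neural networks~\cite[Theorem~1]{liu}. The simplest earlier
argument we know that transfers to the present nonlinear setting is the
light-cone argument, used by Midha et al.~\cite[Theorem~3]{midha} for belief
propagation. It runs the perturbed dynamics from the unperturbed fixed point and
compares the speed of convergence with the speed of propagation.

Here we work with the two steady-state equations alone. We cut off the
difference of the steady states outside a ball around the sensor and insert it
into the continuity assumption. Comparing norms on nested regions is a classical
way to prove decay for elliptic equations, as in Saint-Venant's
principle~\cite{toupin} and in the cut-off arguments for multiscale
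methods~\cite{malqvist,larson}. Our contribution is the observation that, for a
local contraction, this idea reduces to one line and gives the exact worst case.

Sections~\ref{sec:network} and~\ref{sec:model} recall the model.
Section~\ref{sec:method} contains the complete proof. We compare it with the
earlier arguments in Section~\ref{sec:eval} and conclude in
Section~\ref{sec:discussion}. The appendix holds three supplements, none of
which is used in the proof.

\section{Modeling Infrastructure Networks}\label{sec:network}

A network is a finite undirected graph $G$ with node set $V$, for instance
junctions connected by pipes. We write $\deg G$ for the maximal degree and $d_G$
for the shortest-path distance, which is $\infty$ between different components.
For $S\subseteq V$, the set $N[S]$ consists of the nodes of $S$ and all their
neighbors, and $N[u]=N[\{u\}]$. For $z\in\R^V$, the \emph{truncation}
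$z|_S\in\R^V$ equals $z$ on $S$ and is zero elsewhere. The unit vector at $v$ is
$e_v$.

\section{A Steady-State Model for Anomalies}\label{sec:model}

We use the model of~\cite[Sections~3 and~4]{vaquet}. Every node $u$ carries an
observable $o_u$, such as a pressure, and a demand $d_u$. In one time step, a
node updates its observable from its own demand and from the observables of
itself and its neighbors.

\begin{definition}
A transition function $O:\R^V\times\R^V\to\R^V$ is \emph{local} if each
component $O_u(o,d)$ depends only on $o|_{N[u]}$ and $d_u$. It is
\emph{admissible} with constants $C_s,C_d\ge0$ and $0<\alpha\le1$ if it is local
and, for all $o,o',d,d'$,
\begin{equation}\label{eq:cont}
\|O(o,d)-O(o',d')\|_1\le C_s\|o-o'\|_1+C_d\|d-d'\|_1^\alpha .
\end{equation}
\end{definition}

By Banach's fixed-point theorem, a contraction of a nonempty complete metric
space has exactly one fixed point. Hence, if $C_s<1$, every demand pattern
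$D\in\R^V$ has exactly one \emph{steady state} $x=O(x,D)$, which is denoted by
$O(D)$. Leakages enter the model as additional demands.

\begin{definition}
The \emph{effect} of an anomaly $A\in\R^V$ at the demand pattern $D$ is
$\Delta=O(D+A)-O(D)$. An \emph{anomaly at node $v$} is one of the form $A=ae_v$
with $a>0$.
\end{definition}

\section{Methodology}\label{sec:method}

We first bound the effect of an arbitrary anomaly and then specialize to an
anomaly at one node.

\subsection{Truncating the Effect of an Anomaly}

The nodes in a set $S$ cannot tell whether the effect is present outside $N[S]$,
nor whether the anomaly is present outside $S$. We may therefore delete these
parts before applying~\eqref{eq:cont}.

\begin{theorem}\label{thm:general}
Let $O$ be admissible with $C_s<1$, let $D,A\in\R^V$ and $w\in V$, and put
$B_k=\{u\in V\mid d_G(u,w)\le k\}$. Then
\begin{equation}\label{eq:general}
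|\Delta_w|\le C_d\sum_{k\ge0}C_s^k\,\|A|_{B_k}\|_1^\alpha .
\end{equation}
\end{theorem}

\begin{proof}
Let $x=O(D)$ and $S\subseteq V$. By locality, $O(x+\Delta|_{N[S]},D+A|_S)$
agrees on $S$ with $O(x+\Delta,D+A)=x+\Delta$. Subtracting $O(x,D)=x$ and
using~\eqref{eq:cont} gives
\begin{equation}\label{eq:trunc}
\|\Delta|_S\|_1
\le\|O(x+\Delta|_{N[S]},D+A|_S)-O(x,D)\|_1
\le C_s\|\Delta|_{N[S]}\|_1+C_d\|A|_S\|_1^\alpha .
\end{equation}
Take $S=B_k$, so that $N[S]=B_{k+1}$. The numbers $s_k=\|\Delta|_{B_k}\|_1$ are
bounded by $\|\Delta\|_1$, so the following sum telescopes:
\[
|\Delta_w|=s_0=\sum_{k\ge0}C_s^k\,(s_k-C_ss_{k+1})
\le C_d\sum_{k\ge0}C_s^k\,\|A|_{B_k}\|_1^\alpha .\qedhere
\]
\end{proof}

\subsection{Exponential Decay}

For an anomaly at one node, the right-hand side of~\eqref{eq:general} is the
tail of a geometric series. This gives the theorem of Vaquet et al. We spell out
that the constants are positive and that $G$ has an edge. Otherwise the strict
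inequality is false, while the weak one remains true
(Section~\ref{sec:strength}).

\begin{theorem}[{\cite[Theorem~1]{vaquet}}]\label{thm:decay}
Let $\deg G\ge1$, let $O$ be admissible with $C_s,C_d>0$, let $D\in\R^V$, and
let $A=ae_v$ with $a>0$. If $q:=C_s(\deg G+1)<1$, then for every $w\in V$
\begin{equation}\label{eq:decay}
|(O(D))_w-(O(D+A))_w|\;
\begin{cases}
=0, & d_G(v,w)=\infty,\\[4pt]
<\dfrac{C_da^\alpha\,q^{\,d_G(v,w)}}{1-q}, & d_G(v,w)<\infty .
\end{cases}
\end{equation}
Moreover, a monotonic decrease cannot be guaranteed without $C_s<1/\deg G$. For
all integers $n\ge1$ and all $C_s\ge1/n$, $C_d>0$, and $0<\alpha\le1$, there is
an admissible system with $\deg G=n$ in which an anomaly at $v$ has a larger
effect at some node than at all nodes one step closer to $v$.
\end{theorem}

\begin{proof}
\textbf{Decay:} Let $r=d_G(v,w)$. Then $\|A|_{B_k}\|_1$ equals $a$ for $k\ge r$
and $0$ for $k<r$, so~\eqref{eq:general} reads
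\begin{equation}\label{eq:single}
|\Delta_w|\le C_da^\alpha\sum_{k\ge r}C_s^k .
\end{equation}
For $r=\infty$ the sum is empty. For finite $r$ it is strictly smaller than
$\sum_{k\ge r}q^k=q^r/(1-q)$, as $0<C_s<q$.

\textbf{Necessity:} Choose $c\le C_s$ with $1/(n+1)<c<1$. For $n\ge2$, join two
nodes $v$ and $w$ to each of $u_1,\dots,u_n$, and set
\[
O_v=C_d|d_v|^\alpha,\qquad O_{u_i}=\frac cn\,o_v,\qquad
O_w=c\Big(o_w+\sum_{i=1}^n o_{u_i}\Big).
\]
The coefficients of each observable are nonnegative and add up to $c$, and
$\big||s|^\alpha-|t|^\alpha\big|\le|s-t|^\alpha$. Thus \eqref{eq:cont} holds
even with $c$ in place of $C_s$, and steady states are unique. For $D=0$ we get
$\Delta_{u_i}=cC_da^\alpha/n>0$ and
$\Delta_w=\frac{nc}{1-c}\Delta_{u_i}>\Delta_{u_i}$. For $n=1$, take the single
edge $vw$ with the same $O_v$ and with $O_w=c(o_w+o_v)$. Then
$\Delta_w=\frac{c}{1-c}\Delta_v>\Delta_v>0$.
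\end{proof}

The example for $n\ge2$ is adapted from~\cite{vaquet}. There, $O_{u_i}=C_so_v$,
which satisfies the continuity bound node by node but has Lipschitz constant
$nC_s$ in the norm of~\eqref{eq:cont}. Dividing by $n$ repairs this. The added
term $c\,o_w$ makes the example work for all $C_s>1/(n+1)$.

\section{Evaluation}\label{sec:eval}

\subsection{Comparison with Earlier Proofs}

\paragraph{Layer maxima}
The proof in~\cite{vaquet} first separates the components of $G$. It then
derives a three-term inequality for the largest effect at distance $k$ from $v$.
An induction from the outermost layer inwards shows that these maxima decrease,
an induction outwards gives the rate, and a further estimate at $v$ gives the
constant. Passing from sums to maxima costs the factor $\deg G+1$ in every step.
Our proof uses none of these steps. Since the neighborhood of a ball is the next
ball, the recursion has two terms from the start.

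\paragraph{Light cone}
Transferred to this model, the argument in~\cite{midha} introduces the
trajectory $x^0=O(D)$, $x^{t+1}=O(x^t,D+A)$, and combines three facts:
\begin{enumerate}
\item[(i)] $x^t_u=x^0_u$ whenever $d_G(v,u)\ge t$, by induction on $t$;
\item[(ii)] $\|x^t-O(D+A)\|_1\le C_s^t\|\Delta\|_1$, by iterating the
contraction;
\item[(iii)] $\|\Delta\|_1\le C_s\|\Delta\|_1+C_da^\alpha$, by another use
of~\eqref{eq:cont}.
\end{enumerate}
One then takes $t=d_G(v,w)$, or $t\to\infty$ if this distance is infinite. This
route also leads to~\eqref{eq:single}, so we do not regard the degree-free rate
itself as a new phenomenon. The simplification is that (iii), which is the case
$S=V$ of~\eqref{eq:trunc}, suffices on its own once it is written for truncated
vectors. The trajectory, its propagation property, and the choice of a time are
no longer needed. One telescoping sum delivers the rate, the constant, and the
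disconnected case together.

\subsection{Strength of the Result}\label{sec:strength}

\paragraph{Optimality}
For every graph, sensor node, and anomaly, some admissible system
attains~\eqref{eq:general} (see appendix, Lemma~\ref{lem:sharp}). This also
settles the cases $C_s=0$, $C_d=0$, and $\deg G=0$. In each of them the bounds
in~\eqref{eq:decay} and~\eqref{eq:single} coincide, with the convention $0^0=1$.
Hence \eqref{eq:decay} holds with $\le$ and can fail with $<$.

\paragraph{Monotonicity}
The proof in~\cite{vaquet} shows along the way that the layer maxima decrease if
$q<1$. This follows from~\eqref{eq:trunc} as well (Lemma~\ref{lem:mono}). With
$c=1/(n+1)$, our example has the same positive effect in two consecutive layers.
Thus $1/(\deg G+1)$ is the exact threshold for a strict decrease, which closes
the gap between the two thresholds in Theorem~\ref{thm:decay}.

\paragraph{Nodewise continuity}
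The proof in~\cite{vaquet} uses~\eqref{eq:cont} only one node at a time, which
is a weaker assumption than the stated one. Our argument covers this variant
when it is read in the maximum norm (Lemma~\ref{lem:node}).

\section{Discussion}\label{sec:discussion}

The decay theorem of Vaquet et al.\ follows from the single
inequality~\eqref{eq:trunc}. The proof also separates two roles of the
contraction constant. Exponential decay only requires $C_s<1$, whereas the
degree decides whether the effect must decrease from one layer to the next. The
second property is the one that matters when sensors are ranked by the size of
the observed change. All of this concerns the model. Whether a particular water
network or power grid satisfies~\eqref{eq:cont} with a useful constant is a
separate question that we have not studied.

\appendix
\section{Supplements to Section~\ref{sec:eval}}

\begin{lemma}\label{lem:sharp}
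For every graph $G$, all $w\in V$ and $D,A\in\R^V$, and all constants
$0\le C_s<1$, $C_d\ge0$, $0<\alpha\le1$, there is an admissible $O$ with
equality in~\eqref{eq:general}.
\end{lemma}

\begin{proof}
We route all effects towards $w$ and weight the anomalous demands by the greedy
rule for submodular functions~\cite{edmonds}. List the component of $w$ as
$u_1=w,u_2,\dots,u_m$ by nondecreasing distance from $w$. Put $p(w)=w$, and for
$i\ge2$ let $p(u_i)$ be a neighbor of $u_i$ that is closer to $w$. Define
\[
\sigma_0=0,\qquad \sigma_i=\sigma_{i-1}+|A_{u_i}|,\qquad
h_i(t)=\sigma_{i-1}+\min\{|t-D_{u_i}|,|A_{u_i}|\}\in[\sigma_{i-1},\sigma_i].
\]
Set $O_u=0$ outside the component and
\[
O_{u_i}(o,d)=C_s\sum_{u:\,p(u)=u_i}o_u
+C_d\big(h_i(d_{u_i})^\alpha-\sigma_{i-1}^\alpha\big).
\]

\textbf{Admissibility:} The map is local. Every observable occurs in at most one
component of $O$, so the linear part is $C_s$-Lipschitz for $\|\cdot\|_1$. Given
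$d$ and $d'$, the intervals between $h_i(d_{u_i})$ and $h_i(d'_{u_i})$ have
disjoint interiors, and their union $E\subseteq[0,\infty)$ has length
$|E|\le\|d-d'\|_1$. Since $t^{\alpha-1}$ is nonincreasing,
\[
\sum_{i=1}^m\big|h_i(d_{u_i})^\alpha-h_i(d'_{u_i})^\alpha\big|
=\int_E\alpha t^{\alpha-1}\,dt\le|E|^\alpha\le\|d-d'\|_1^\alpha .
\]

\textbf{Equality:} We have $O(D)=0$ and $h_i(D_{u_i}+A_{u_i})=\sigma_i$. Solving
the steady-state equations for $D+A$ from the leaves of the tree given by $p$ to
its root $w$ yields
\[
\Delta_w
=C_d\sum_{i=1}^m\frac{C_s^{\,d_G(u_i,w)}}{1-C_s}
  \big(\sigma_i^\alpha-\sigma_{i-1}^\alpha\big)
=C_d\sum_{k\ge0}C_s^k\sum_{i=1}^{|B_k|}
  \big(\sigma_i^\alpha-\sigma_{i-1}^\alpha\big)
=C_d\sum_{k\ge0}C_s^k\,\|A|_{B_k}\|_1^\alpha .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mono}
Under the assumptions for~\eqref{eq:decay}, let
$m_k=\max\{|\Delta_u|\mid d_G(v,u)=k\}$, where $\max\emptyset=0$. Then
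$m_{k+1}\le q\,m_k$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Let $t_k=\max_{j\ge k}m_j$. If $k+1\le d_G(v,u)<\infty$, then \eqref{eq:trunc}
with $S=\{u\}$ gives $|\Delta_u|\le C_s\|\Delta|_{N[u]}\|_1\le q\,t_k$. Hence
$t_{k+1}\le q\,t_k$. As $q<1$ and $t_k=\max\{m_k,t_{k+1}\}$, we have $t_k=m_k$
for every $k$.
\end{proof}

\begin{lemma}\label{lem:node}
The estimate~\eqref{eq:decay} remains true if \eqref{eq:cont} is replaced by
\begin{equation}\label{eq:node}
|O_u(o,d)-O_u(o',d')|\le C_s\|(o-o')|_{N[u]}\|_1+C_d|d_u-d'_u|^\alpha
\qquad\text{for all }u\in V.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:node}, inequality~\eqref{eq:cont} holds with $\|\cdot\|_\infty$ in
place of $\|\cdot\|_1$ and $q$ in place of $C_s$. So steady states exist and are
unique, and the proof of Theorem~\ref{thm:general} applies with the same two
replacements. It shows that $\Delta$ vanishes outside the component of $v$ and
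that $|\Delta_u|\le Kq^{\,d_G(v,u)}$ inside it, where $K=C_da^\alpha/(1-q)$. For
strictness, apply~\eqref{eq:node} to the two steady states and insert this
bound. For $v$ and for every $w$ with $1\le r=d_G(v,w)<\infty$ we obtain
\[
|\Delta_v|\le C_s(1+q\deg G)K+C_da^\alpha<qK+C_da^\alpha=K,
\qquad
|\Delta_w|\le C_s(q+\deg G)Kq^{r-1}<Kq^r .\qedhere
\]
\end{proof}

\end{document}
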